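# Counting Consistently Optimal Community Structures in Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community structure is consistently optimal if it maximizes the likelihood at the linking probabilities estimated from it. In the binomial model of Čopič, Jackson and Kirman, with $n\ge4$ nodes fixed and all pair capacities growing, we show that the truth need not be the only such structure. When the truth has at least two communities and at least two within-community pairs, we characterize the capacities for which it is. The limiting expected number of consistently optimal structures, maximized over true structures and capacities, is $n^2/4+O(n\log^2 n)$.

## 1 Introduction

Estimating communities by maximum likelihood involves a circle. To rank partitions one needs the probabilities of linking within and across communities, and to estimate those probabilities one needs a partition. Čopič, Jackson and Kirman (2005), henceforth CJK, ask for a partition that is best at its own estimates, and call it *consistently optimal*. The same idea underlies Newman's (2016) iteration for the resolution parameter of modularity, and the pruning method of Gibson and Mucha (2022).

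The usefulness of this test depends on how many partitions pass it. In CJK's model each pair of nodes has its own capacity for links, called its size. Their Proposition 1 says that only the true partition passes when the data are free of noise. Their Corollary 1 extends this to random data whenever all sizes tend to infinity.[^1]

We determine how far that conclusion holds and by how much it can fail. As in the corollary, the $n$ nodes are fixed and all sizes grow.

First, the corollary is false without a restriction on relative sizes. For true partitions with at least two communities and at least two within-community pairs, we give a necessary and sufficient condition for uniqueness. It holds if the largest size is of smaller order than the $3/2$ power of the smallest, and this exponent is exact.

Second, in our main result, we show that the expected number of consistently optimal partitions can reach $n^2/4-O(n)$ in the limit. It never exceeds $n^2/4+O(n\log^2n)$, however unequal the sizes. The upper bound even covers all partitions that are optimal at some pair of probabilities.

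Third, suitable sizes give $2^{n-3}$ consistently optimal partitions with probability bounded away from zero. This is the right order up to the base of the exponential.

The reason for the failure is simple. Suppose that a partition cuts a very large pair inside a true community. That pair then dominates the estimated probability of linking across communities, so both estimates are close to the true within-community probability. The likelihood now ranks partitions by how well they fit the noise. The upper bound rests on another feature of the model: the size of a pair governs both its variance and its sensitivity to the estimated probabilities. These two effects cancel when one counts how often the optimum changes.

The closest work counts the solutions of parametric optimization problems. For unweighted graphs, Gan et al. (2019) bound the number of clusterings needed across all resolutions by the number of edges. In our setting that argument gives the total number of links, which diverges. For problems with $d$ binary variables, Beier, Röglin and Vöcking (2007) bound the expected number of Pareto optima by $O(\phi d^2)$, where $\phi$ bounds the densities of the coefficients on a common scale. Here $d^2$ has order $n^4$, and $\phi$ grows with the disparity of the sizes. Black and Criado (2024) obtain a bound linear in $d$ for projections of 0/1 polytopes onto a uniformly random plane. In our problem one direction, the vector of sizes, is arbitrary. We know of no earlier bound that is both polynomial in $n$ and uniform in the sizes.

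Section 2 sets out the model. Section 3 treats uniqueness and Section 4 the number of solutions. The longer proofs are collected in the appendix.

[^1]: Numbered statements refer to the draft of October 16, 2005. We make no claim about the revision published in 2009.

## 2 Definitions

### 2.1 Networks and Sizes

There are $n\ge4$ nodes, and $E$ is the set of the $d=n(n-1)/2$ unordered pairs. A pair $e$ has a positive integer *size* $s_e$, a number of links $g_e$, and a *density* $\rho_e=g_e/s_e$. For $F\subseteq E$ we write $s(F)=\sum_{e\in F}s_e$, and likewise for other vectors.

### 2.2 Community Structures

For a partition $\pi$ of the nodes, $In(\pi)$ is the set of pairs that it groups together, and $Out(\pi)=E\setminus In(\pi)$. The *trivial* partition groups all pairs and the *discrete* partition groups none. The number of partitions is $B_n$.

Fix a true partition $\bar\pi$ and probabilities $1>p>q>0$. Pairs in $In(\bar\pi)$ are *inside pairs* and have $p_e=p$. The others are *outside pairs* and have $p_e=q$. The $g_e$ are independent and Binomial$(s_e,p_e)$.

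A *growing sequence* is a sequence of size vectors, indexed by $t$, with $\min_es_e\to\infty$. Limits are taken in $t$, which we usually suppress. Along any growing sequence, the variables
$$\zeta_e=\sqrt{s_e}\,(\rho_e-p_e)$$
converge in distribution to independent centered normals with variances $\sigma_e^2=p_e(1-p_e)$.

### 2.3 Consistent Optimality

At within and across probabilities $1>a>b>0$, the log-likelihood of $\pi$ is an increasing affine function of
$$W_\lambda(\pi)=\sum_{e\in In(\pi)}(g_e-\lambda s_e),\qquad \lambda=\Lambda(a,b)=\frac{\log\frac{1-b}{1-a}}{\log\frac{a(1-b)}{b(1-a)}}.$$
This is CJK's equation (3). We call $g_e-\lambda s_e$ the *weight* of $e$. If all outside pairs have negative weight, every maximizer refines $\bar\pi$, since otherwise splitting its communities along $\bar\pi$ would raise $W_\lambda$.

Integration shows that $\Lambda(a,b)$ is the mean of the distribution on $[b,a]$ with density proportional to $1/(u(1-u))$. Hence there is $c>0$ such that, for $a>b$ in $[q/2,(1+p)/2]$,
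$$\Lambda(a,b)=\theta a+(1-\theta)b,\qquad c\le\theta\le1-c,\qquad\theta=\tfrac12+O(a-b).\tag{1}$$

The estimates associated with $\pi$ are
$$\hat p_{in}(\pi)=\frac{g(In(\pi))}{s(In(\pi))},\qquad\hat p_{out}(\pi)=\frac{g(Out(\pi))}{s(Out(\pi))}.$$
Following CJK, we take $\hat p_{in}=\max_e\rho_e$ for the discrete partition and $\hat p_{out}=\min_e\rho_e$ for the trivial one.

Call $\pi$ *admissible* if $1>\hat p_{in}>\hat p_{out}>0$, and then put $\lambda(\pi)=\Lambda(\hat p_{in},\hat p_{out})$. An admissible $\pi$ is *consistently optimal* (CO) if it maximizes $W_{\lambda(\pi)}$ over all partitions. If $\bar\pi$ is neither trivial nor discrete, then it is CO with probability tending to one, because $\lambda(\bar\pi)\to\Lambda(p,q)\in(q,p)$.

A *step* replaces an admissible partition $\pi$ that is not CO by a maximizer of $W_{\lambda(\pi)}$. The following is the usual argument for classification EM (Celeux and Govaert (1992)).

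**Lemma 1** *A sequence of steps never repeats a partition. So, if it meets only admissible partitions, it reaches a CO partition after visiting at most $B_n$ of them.*

Indeed, a step strictly raises the likelihood at the old estimates, and re-estimating cannot lower it.

## 3 Uniqueness

### 3.1 A Counterexample

Let $\bar\pi=\{\{1,2,3\},\{4\}\}$. Give inside pairs size $t^3$ and outside pairs size $t$. Write the inside densities as $p+t^{-3/2}y_i$, with $y_1\ge y_2\ge y_3$. The $y_i$ converge in distribution to the order statistics of three independent normals.

Let $\pi$ group only the densest inside pair. Then
$$\hat p_{in}=p+t^{-3/2}y_1,\qquad\hat p_{out}=p+t^{-3/2}\,\frac{y_2+y_3}2+O(t^{-2}).$$
By (1), with probability tending to one, $\lambda(\pi)=p+t^{-3/2}\mu$ with $(y_2+y_3)/2<\mu<y_1$, and outside pairs have negative weight. Among the five refinements of $\bar\pi$, these inequalities make $\pi$ the best.

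Thus, with probability tending to one, both $\pi$ and $\bar\pi$ are CO. This contradicts Corollary 1 of CJK.[^2]

[^2]: CJK allow directed links and self-links. Give each ordered pair of distinct nodes the size above, and each self-pair size $t$. Adding the two directions doubles the sizes. Self-pairs add the same amount to every $W_\lambda(\pi)$ and change $\hat p_{in}$ by $O(t^{-2})$. The argument is therefore unaffected.

### 3.2 A Characterization Theorem

Let $S_{in}$ and $S_{out}$ be the total sizes of the inside and outside pairs. Let $m_{in}$ and $m_{out}$ be the smallest sizes of each kind.

**Theorem 1** *Suppose that $\bar\pi$ has at least two communities and at least two inside pairs. Along a growing sequence, the probability that $\bar\pi$ is the only CO partition tends to one if and only if*
$$\frac{S_{out}}{S_{in}}\sqrt{m_{in}}\to\infty\qquad\text{and}\qquad\frac{S_{in}}{S_{out}}\sqrt{m_{out}}\to\infty.\tag{2}$$

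**Corollary 1** *For such $\bar\pi$, uniqueness holds with probability tending to one if $\max_es_e=o\big((\min_es_e)^{3/2}\big)$. It can fail if $\max_es_e=(\min_es_e)^{3/2}$.*

For the first claim, both expressions in (2) are at least $(\min s_e)^{3/2}/(d\max s_e)$. For the second, give one inside pair size $t^3$ and every other pair size $t^2$.

In CJK's application to journals, sizes have the product form $s_{ij}=s_is_j$. If no community is a single node, the largest node belongs to both an inside and an outside pair. Both expressions in (2) are then at least $(\min s_i)^2/(d\max s_i)$, so $\max s_i=o((\min s_i)^2)$ suffices. This exponent is also exact: (2) fails if two nodes of one community have size $t^2$ and all other nodes have size $t$.

## 4 The Number of Consistently Optimal Structures

Let $X$ be the number of CO partitions. Let $Y\ge X$ be the number of partitions that maximize $W_\lambda$ for some real $\lambda$.

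### 4.1 The Expected Number

**Theorem 2**

*(i) There is an absolute constant $C$ such that, for every $n,\bar\pi,p,q$ and every growing sequence,*
$$\limsup_{t\to\infty}\mathbb E[Y]\le\frac{n(n-1)}4+Cn\log^2n.$$

*(ii) Suppose that $\bar\pi$ has at least two communities and $M\ge2$ inside pairs. There is a growing sequence such that, for every $k$,*
$$\liminf_{t\to\infty}\Pr(X\ge1+k)\ge\Pr\big(\mathrm{Binomial}(M-1,\tfrac12)\ge k\big).$$

If $\bar\pi$ has communities of $n-1$ nodes and one node, then $M=(n-1)(n-2)/2$. The worst-case limiting expectations of $X$ and $Y$ are therefore both $n^2/4+O(n\log^2n)$. In the example for (ii), roughly half of the inside pairs each produce a false solution of their own.

Part (i) goes through an auxiliary result for Gaussian data. Write $\pi_\lambda$ for a maximizer of $W_\lambda$.

**Proposition 1** *Let the $g_e$ be independent normals with arbitrary means and variances $\sigma_e^2s_e>0$, and let $\xi_e=g_e-\mathbb E[g_e]$. Then*
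$$\mathbb E[Y]\le1+\int_{-\infty}^\infty\sum_e\sigma_e^{-2}\,\mathbb E\big[\xi_e\mathbf 1\{e\in In(\pi_\lambda)\}\big]\,d\lambda.$$

The proof conditions on all coordinates but one and counts crossings of a threshold. This device is standard in smoothed analysis; see Sharma (2026, Theorem E.11) for a use on parametric cuts. We charge each change of optimum to pairs in proportion to their sizes. Stein's (1981) identity then turns the count into a covariance between noise and fit, of the kind studied by Tibshirani (2015).

### 4.2 The Largest Number

**Theorem 3** *Let $\bar\pi$ have communities of $n-1$ nodes and one node. There is a growing sequence with $\liminf_t\Pr(X\ge2^{n-3})>0$. Conversely, for every true partition and every growing sequence, $\Pr(Y\le n9^n)\to1$.*

By Theorem 2, the first probability is necessarily exponentially small in $n$. Still, its positivity shows that CJK's noiseless Proposition 1 has no approximate version that is uniform in the sizes. Densities arbitrarily close to the true probabilities can give $2^{n-3}$ solutions.

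Exponentially many parametric optima go back at least to Carstensen (1983). We borrow the device of placing binary expansions on a parabola, as in Hrubeš and Yehudayoff (2021). The additional requirement here is that each optimum reproduce its own parameter. The upper bound adapts the halving argument of Gusfield (1980).

## 5 Concluding Remarks

First, the failure concerns consistent optimality as a test, and comparing fitted likelihoods repairs it. Suppose that $\bar\pi$ is neither trivial nor discrete. Relative to fitting each density exactly, the log-likelihood of $\bar\pi$ falls short by at most $\sum_es_e\mathrm{KL}(\rho_e\Vert p_e)$, which is bounded in probability. Any other admissible partition fits some pair at distance at least $(p-q)/2$ from $p_e$, so its shortfall diverges.

Second, our limits hold $n$ fixed, and the example for Theorem 2(ii) uses very unequal sizes. We have not determined the count for binomial data when $n$ grows together with the sizes.

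Third, the exact base of the exponential in Theorem 3, between 2 and 9, remains open.

## 7 Appendix

**Proof of Theorem 1:** Suppose that (2) holds. Put $h=(p-q)/2$ and $\beta=S_{out}/(S_{in}+S_{out})$. Let $\varepsilon_{in}$ and $\varepsilon_{out}$ be the largest values of $|\rho_e-p_e|$ over inside and outside pairs.

By (2), $\beta\sqrt{m_{in}}$ and $(1-\beta)\sqrt{m_{out}}$ diverge. So, with probability tending to one, all densities lie in the range where (1) applies, and
$$2\varepsilon_{in}<c\beta h,\qquad2\varepsilon_{out}<c(1-\beta)h.$$

Take any admissible $\pi$. Both of its estimates are at most $p+\varepsilon_{in}$. One of $In(\pi)$ and $Out(\pi)$ is nonempty and has at least a fraction $\beta$ of its size in outside pairs, whose densities are at most $p-h$. The corresponding estimate is at most $p+\varepsilon_{in}-\beta h$. By (1),
$$\lambda(\pi)\le p+\varepsilon_{in}-c\beta h<p-\varepsilon_{in}.$$
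Symmetrically, $\lambda(\pi)>q+\varepsilon_{out}$. Inside pairs thus have positive weight and outside pairs negative weight, so $\bar\pi$ is the unique maximizer of $W_{\lambda(\pi)}$. Since $\bar\pi$ is admissible, it is the only CO partition.

For the converse, pass to a subsequence on which one expression in (2) is at most a constant $K$. Any event that confines each $\zeta_e$ to a fixed open interval has positive limiting probability. On one such event we find a false CO partition for all large $t$.

*Case 1.* $S_{out}\sqrt m/S_{in}\le K$, where $m=m_{in}$.

Take an inside pair $e^*$ of size $m$ and a constant $L>(1+2K)/c$. Suppose that $\zeta_{e^*}\in(L,L+1)$ and that all other $\zeta_e$ lie in $(-1,0)$. Let $\pi$ group only $e^*$. Since there are at least two inside pairs, $\pi\ne\bar\pi$ and $s(Out(\pi))\ge S_{in}/2$. Hence
$$\hat p_{in}>p+\frac L{\sqrt m},\qquad p>\hat p_{out}\ge p-\frac1{\sqrt m}-\frac{2S_{out}}{S_{in}}\ge p-\frac{1+2K}{\sqrt m}.$$
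By (1), $p<\lambda(\pi)<\rho_{e^*}$. Only $e^*$ has positive weight, so $\pi$ is CO.

*Case 2.* $S_{in}\sqrt m/S_{out}\le K$, where $m=m_{out}$.

Put $K'=15(1+4dK)$ and $L=3^{B_n}K'$. Take an outside pair $e^*$ of size $m$. Suppose that $\zeta_{e^*}\in(-L-1,-L)$ and that all other $\zeta_e$ lie in $(0,1)$. Then $\rho_{e^*}$ is the smallest density.

We claim that if $\lambda=q-\mu\ge\rho_{e^*}$ and $\mu\sqrt m\ge K'$, then every maximizer $\pi$ of $W_\lambda$ is admissible and satisfies
$$\rho_{e^*}\le\lambda(\pi)\le q-\mu/3.$$

There are at least two outside pairs and $e^*$ is a smallest one, so some other outside pair has size at least $S_{out}/d$. Comparing $\pi$ with the partition that groups only that pair gives
$$\frac{\mu S_{out}}d\le W_\lambda(\pi)\le\Big(\mu+\frac1{\sqrt m}\Big)s(In(\pi))+S_{in}\le2\mu\,s(In(\pi))+\frac{\mu S_{out}}{2d}.$$
So $s(In(\pi))\ge S_{out}/(4d)$. Since $W_\lambda(\pi)>0$, we obtain
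$$\lambda<\hat p_{in}\le q+\frac1{\sqrt m}+\frac{S_{in}}{s(In(\pi))}\le q+\frac{1+4dK}{\sqrt m}\le q+\frac\mu{15}.$$
Also $\rho_{e^*}\le\hat p_{out}\le\lambda$. This holds by definition if $\pi$ is trivial, and by comparison with the trivial partition otherwise. Both estimates tend to $q$, so $1-\theta\ge2/5$ in (1) for large $t$. Then $\lambda(\pi)\le q+\mu/15-2\mu/5=q-\mu/3$, which proves the claim.

Start from a maximizer at $\lambda=\rho_{e^*}$ and take steps. By the choice of $L$, the claim applies to the first $B_n+1$ partitions visited. Lemma 1 yields a CO partition with $\hat p_{in}=q+o(1)$, which cannot be $\bar\pi$. ∎

**Generic networks.** Associate with each $\pi$ the point $(s(In(\pi)),g(In(\pi)))$. For two partitions with the same first coordinate, consider the difference of their second coordinates. For three partitions with distinct first coordinates, consider the height of the middle point above the chord joining the other two.

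For fixed $s$, these quantities are linear forms in $g$. None is identically zero, because an indicator vector is not a convex combination of other indicator vectors. Their signs determine $Y$.

Call $g$ *generic* if none of the forms vanishes. In that case two partitions are optimal at each breakpoint of the convex function $V(\lambda)=\max_\pi W_\lambda(\pi)$, and one is optimal elsewhere. So $Y$ is one more than the number of breakpoints. Gaussian data are almost surely generic.

**Proof of Proposition 1:** Fix $e$ and condition on all other coordinates. Let $\psi_e(\lambda)$ be the best value of $W_\lambda$ among partitions that separate $e$, minus the best value among those that group $e$, the latter computed with $\xi_e=0$. This function is piecewise linear. Apart from ties, $e\in In(\pi_\lambda)$ exactly when $\xi_e>\psi_e(\lambda)$.

Consider a breakpoint $\lambda$ with optimal partitions $\pi$ and $\pi'$. Let $F=In(\pi)\,\triangle\,In(\pi')$ and $\Delta=|s(In(\pi))-s(In(\pi'))|$, so that $0<\Delta\le s(F)$. For $e\in F$, the two maxima that define $\psi_e(\lambda)$ are attained uniquely, by $\pi$ and $\pi'$. Hence $\psi_e(\lambda)=\xi_e$ and $|\psi_e'(\lambda)|=\Delta$. Since $\sum_{e\in F}s_e/\Delta\ge1$, summing over breakpoints gives
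$$Y-1\le\sum_es_e\sum_{\lambda:\ \psi_e(\lambda)=\xi_e}\frac1{|\psi_e'(\lambda)|}.$$
The inner sum runs over points at which the derivative exists and is nonzero.

Let $\varphi_e$ be the density of $\xi_e$. A change of variables on each linear piece of $\psi_e$ shows that the conditional expectation of the inner sum is at most $\int\varphi_e(\psi_e(\lambda))\,d\lambda$. Finally, for every real $\psi$,
$$s_e\varphi_e(\psi)=\sigma_e^{-2}\,\mathbb E[\xi_e\mathbf 1\{\xi_e>\psi\}].$$
Averaging over the other coordinates completes the proof. ∎

The next lemma isolates a lower-order term in Theorem 2.

**Lemma 2** *For any $F\subseteq E$, any positive sizes, and independent standard normals $z_e$,*
$$\mathbb E\int_0^\infty\max_\pi\sum_{e\in F\cap Out(\pi)}(z_e\sqrt{s_e}-\mu s_e)\,d\mu=O(n\log^2n),$$
*with an absolute implied constant.*

**Proof of Lemma 2:** Let $T$ be a spanning forest of the graph $F$ of maximum total size. Fix $\mu$, and put $\tau_e=\mu^2s_e$ and $F'=\{e\in F:\tau_e\ge n^{-4}\}$. By maximality, $T'=T\cap F'$ is a spanning forest of $F'$.

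Let $\mathcal C$ be the family of sets $F'\cap Out(\pi)$. For each $J\subseteq T'$, at most $n^{|J|}$ members of $\mathcal C$ meet $T'$ in $J$. To see this, root each tree of $T'$. Within each tree, give the communities of $\pi$ distinct labels from $\{1,\dots,n\}$, with label 1 at the root. The labels of the nodes determine $F'\cap Out(\pi)$. They are in turn determined by $J$ and the labels at the child ends of its edges.

Multiplied by $\mu$, the summand in the lemma is $z_e\sqrt{\tau_e}-\tau_e$. By Jensen's inequality,
$$\mathbb E\max_{Q\in\mathcal C}\sum_{e\in Q}(z_e\sqrt{\tau_e}-\tau_e)\le\log\sum_{Q\in\mathcal C}\exp(-\tau(Q)/2)\le\sum_{e\in T'}\log\big(1+n\exp(-\tau_e/2)\big).$$
Each pair in $F\setminus F'$ adds at most $\sqrt{\tau_e}$ in expectation.

Now divide by $\mu$ and integrate, using $d\mu/\mu=d\tau_e/(2\tau_e)$. The total is at most
$$d\int_0^{n^{-4}}\frac{d\tau}{2\sqrt\tau}+(n-1)\int_{n^{-4}}^\infty\log\big(1+n\exp(-\tau/2)\big)\frac{d\tau}{2\tau}.$$
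The first term is at most 1. The second integral is $O(\log^2n)$ up to $\tau=2\log n$, and $O(1)$ beyond that point. ∎

**Proof of Theorem 2(i):** We first pass to Gaussian data. Write $g_e=p_es_e+\sigma_e\sqrt{s_e}\,z_e^t$. By the central limit theorem, we may couple the $z^t$ so that they converge in probability to a standard normal vector $z$. Put $\xi_e=\sigma_e\sqrt{s_e}\,z_e$ and $\tilde g_e=p_es_e+\xi_e$.

Let $\ell$ be any nonzero linear form, and let $\omega$ be the standard deviation of $\ell(\tilde g)$. Then
$$|\ell(g)-\ell(\tilde g)|\le\omega\Vert z^t-z\Vert,\qquad\Pr(|\ell(\tilde g)|\le\varepsilon\omega)\le\varepsilon.$$
The number of forms that determine $Y$ is bounded in terms of $n$. So, with probability tending to one, $g$ is generic and has the same $Y$ as $\tilde g$. As $Y\le B_n$, it suffices to treat $\tilde g$.

*Step 1: comparison with the noiseless optimum.* The set $P(\lambda)=\{e:p_e>\lambda\}$ is always the $In$ set of a partition: the trivial one, $\bar\pi$, or the discrete one. Let $D(\lambda)=In(\pi_\lambda)\,\triangle\,P(\lambda)$. Put $\eta_e=-\xi_e$ for $e\in P(\lambda)$ and $\eta_e=\xi_e$ otherwise. The advantage of $\pi_\lambda$ over the noiseless optimum is
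$$R(\lambda)=\sum_{e\in D}\big(\eta_e-|p_e-\lambda|s_e\big)\ge0.$$
It follows that
$$\sum_{e\in D}|p_e-\lambda|s_e\le\sum_{e\in D}|\xi_e|\le\sum_{e\in E}\big(2|\xi_e|-|p_e-\lambda|s_e\big)^+.\tag{3}$$
The integral of the right side over $\lambda$ is $4Z$, where $Z=\sum_e\xi_e^2/s_e$. This justifies Fubini's theorem, and since $\mathbb E[\xi_e]=0$, Proposition 1 gives
$$\mathbb E[Y]\le1+\mathbb E[H],\qquad H=\int\sum_{e\in D(\lambda)}\frac{\eta_e}{\sigma_e^2}\,d\lambda,\qquad|H|\le\frac{4Z}{\min_e\sigma_e^2}.\tag{4}$$

*Step 2: integration by parts.* Let $h=(p-q)/2$ and $\delta=\max_e|\xi_e|/s_e$. Split the line into the intervals
$$(-\infty,q),\quad(q,q+h),\quad(p-h,p),\quad(p,\infty).$$
On each, write $\lambda=r\pm\mu$, where $r\in\{p,q\}$ is an endpoint and $\mu>0$. Call $e$ *active* if $p_e=r$ and *passive* otherwise.

Let $u(\mu)$ be the total size of the passive pairs in $D$. These pairs have $|p_e-\lambda|\ge h$, so (3) gives $\int u\le4Z/h$. Their contribution to $H$ is therefore $O(\delta Z)$. In this step, implied constants depend only on $p$ and $q$.

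Suppose that $\delta<h$. Let $\alpha$ and $x$ be the sums of $\eta_e$ and $s_e$ over the active pairs in $D$. Let $\gamma\ge0$ be the sum of $|p_e-\lambda|s_e-\eta_e$ over the passive pairs in $D$. Then
$$R=\alpha-\mu x-\gamma.$$
For $\mu>\delta$ every possible summand of $R$ is negative, so $D$ is empty. As a function of $\mu$, $R$ is continuous and piecewise linear, with $|R'+x|\le u$ almost everywhere. Integration by parts gives $\int\mu x\le\int R+\delta\int u$. Hence
$$\int\alpha\le\int(2R+\gamma)+\delta\int u\le2\int(\alpha-\mu x)+\delta\int u.$$

On the interval above $r$ we have $\alpha-\mu x\le U_r^+$, and on the interval below $r$ we have $\alpha-\mu x\le U_r^-$, where
$$U_r^+=\sum_{e:\,p_e=r}(\xi_e-\mu s_e)^+,\qquad U_r^-=\max_\pi\sum_{e\in Out(\pi):\,p_e=r}(-\xi_e-\mu s_e).$$
Both are nonnegative. Therefore
$$H\le\sum_{r\in\{p,q\}}\frac2{r(1-r)}\int_0^\infty(U_r^++U_r^-)\,d\mu+O(\delta Z).\tag{5}$$
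If instead $\delta\ge h$, then (5) follows directly from (4).

*Step 3: expectations.* We have $\int_0^\infty(\xi_e-\mu s_e)^+d\mu=(\xi_e^+)^2/(2s_e)$, which has mean $\sigma_e^2/4$. The terms $U_r^+$ thus contribute exactly $d/2$ to the expectation of the right side of (5). After rescaling $\mu$ by $\sqrt{r(1-r)}$, Lemma 2 shows that the terms $U_r^-$ contribute $O(n\log^2n)$, with an absolute constant. Finally, $\delta Z\le\Vert z\Vert^3/\sqrt{\min_es_e}$, so $\mathbb E[\delta Z]\to0$. ∎

**Proof of Theorem 2(ii):** List the inside pairs as $e_1,\dots,e_M$. Give $e_j$ size $t^j$, and give each outside pair size $t$. Write $\zeta_j$ for $\zeta_{e_j}$. We work on the event that $1/K\le|\zeta_e|\le K$ for all $e$, whose limiting probability tends to one as $K\to\infty$. We fix $K$ and take $t$ large.

Fix $j<M$ with $\zeta_j>0$. Let $\mathcal P_j$ be the nonempty family of partitions with
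$$e_j\in In(\pi)\subseteq\{e_1,\dots,e_j\}.$$
For $\pi\in\mathcal P_j$, the pair $e_j$ dominates $In(\pi)$ and $e_M$ dominates $Out(\pi)$. Thus
$$\hat p_{in}=p+(1+o(1))\zeta_jt^{-j/2},\qquad\hat p_{out}=p+O(t^{-M/2}).$$
So $\pi$ is admissible, and (1) gives $\lambda(\pi)=p+(\frac12+o(1))\zeta_jt^{-j/2}$. At this value:

- the weight of $e_j$ is $(\frac12+o(1))\zeta_jt^{j/2}$;
- for $k<j$, the weight of $e_k$ is $O(t^{(j-1)/2})$;
- for $k>j$, the weight of $e_k$ is $-(\frac12+o(1))\zeta_jt^{k-j/2}$;
- outside pairs have negative weight.

Every maximizer therefore refines $\bar\pi$. It groups no $e_k$ with $k>j$, since its value would then be negative. It groups $e_j$, since otherwise grouping $e_j$ alone would be better. So steps never leave $\mathcal P_j$, and by Lemma 1 this family contains a CO partition.

The families $\mathcal P_j$ are disjoint. None contains $\bar\pi$, which is also CO. Hence $X\ge1+\#\{j<M:\zeta_j>0\}$, and the last count converges in distribution to Binomial$(M-1,\frac12)$. ∎

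**Proof of Theorem 3:** Let $k=n-3$, and name the nodes of the large community $0,1,\dots,k,*$. Put $u_i=2^{i-1}$. For distinct $i,j\in\{1,\dots,k\}$, define
$$\bar s_{0i}=u_i^2,\qquad\bar s_{ij}=2u_iu_j,\qquad\bar s_{*0}=\bar s_{*i}=8^k.$$
Give inside pairs size $t^3\bar s_e$ and outside pairs size $t$. For inside pairs put $y_e=t^{-3/2}(g_e-ps_e)$. The vector $y$ has a nondegenerate normal limit.

For nonempty $A\subseteq\{1,\dots,k\}$, let $\pi_A$ have the community $A\cup\{0\}$ and leave every other node alone. With $v=\sum_{i\in A}u_i$, we have $\bar s(In(\pi_A))=v^2$. Put $F_A=In(\bar\pi)\setminus In(\pi_A)$ and
$$a_A=\frac{y(In(\pi_A))}{v^2},\qquad b_A=\frac{y(F_A)}{\bar s(F_A)},\qquad\mu_A=\frac{a_A+b_A}2.$$

Consider the point $y^*$ with $y^*_{0i}=u_i$ and all other coordinates zero. At this point $a_A=1/v$. Since $\bar s(F_A)\ge2\cdot8^k$, we also have $0\le b_A<1/(2v^2)$. Hence $a_A>b_A$ and
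$$v-\frac12<\frac1{2\mu_A}\le v.$$
So $v$ is the unique integer maximizer of $w-\mu_Aw^2$.

Score each refinement $\pi$ of $\bar\pi$ by $\sum_{e\in In(\pi)}(y^*_e-\mu_A\bar s_e)$. Let $A'\subseteq\{1,\dots,k\}$ be the set of nodes that $\pi$ groups with node 0, and let $w=\sum_{i\in A'}u_i$. The score is at most $w-\mu_Aw^2$, with equality only if $\pi$ groups no pair outside $A'\cup\{0\}$. Binary expansions are unique, so $\pi_A$ has strictly the highest score.

These finitely many strict inequalities persist, with a uniform margin, for $y$ in a small closed cube around $y^*$. The event that $y$ lies in this cube and all outside densities are below $(p+q)/2$ has positive limiting probability. On this event,
$$\hat p_{in}(\pi_A)=p+t^{-3/2}a_A,\qquad\hat p_{out}(\pi_A)=p+t^{-3/2}b_A+O(t^{-2}).$$
At $\lambda(\pi_A)$, by (1), inside pairs have weights $t^{3/2}(y_e-\mu_A\bar s_e+o(1))$ and outside pairs have negative weight. So all $2^k-1$ partitions $\pi_A$ are CO for large $t$. Adding $\bar\pi$ gives $2^{n-3}$.

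For the upper bound, let $f(m)$ be the largest number of linear pieces of $V$ for a network with at most $m$ nodes, so that $f(1)=1$. Given a partition of $m\ge2$ nodes, list the nodes community by community and remove the community that contains position $\lceil m/2\rceil$. What remains on each side is a union of communities with at most $\lfloor m/2\rfloor$ nodes.

Thus $V$ is the maximum of at most $3^m$ functions. Each is an affine function plus the value functions of two networks with at most $\lfloor m/2\rfloor$ nodes. A maximum of convex piecewise linear functions has no more pieces than they have in total. Hence
$$f(m)\le2\cdot3^mf(\lfloor m/2\rfloor),$$
and induction gives $f(m)\le m9^m$. As shown in the proof of Theorem 2(i), $g$ is generic with probability tending to one, and then $Y\le f(n)\le n9^n$. ∎
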